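# The Smoothed Sample Complexity of Evaluating and Seeking Sink Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Duan, Shi, Zhong, Marden and Bullo rank the policies of a stochastic game by metrics on its sink equilibria, and seek the best ones using exact best responses and exact payoffs. This paper determines how many noisy samples can replace that exact information. To exclude planted ties, every mean reward is perturbed by independent uniform noise of size $\sigma$. Consider two agents with two actions each, $d$ states and a fixed discount factor. For $\sigma$ at most a small multiple of $d^{-2}$, finding any policy in a sink equilibrium with failure probability $\rho\le 0.49$ can require $\Omega(4^d/(\sigma\rho)^2)$ samples. This is tight up to a factor $\mathrm{poly}(d)\log(1/\rho)$. Estimating the maximum metric to constant accuracy can also require exponentially many samples. For discount factors above $1/2$, seeking a nearly best sink equilibrium remains exponentially hard when $\sigma$ is a small constant and every sink equilibrium has four policies. In contrast, if pure Nash equilibria exist, then an exact one of nearly best performance can be learned from polynomially many samples.

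## I. Introduction

*Motivation and problem description:* A sink equilibrium [2] is a set of joint policies that best-response learning can enter and never leave. Yan *et al.* [1] score the sink equilibria of a stochastic game by a cycle-based or a memory-based metric. They design perturbed strict best response dynamics (SBRD) to find a policy whose metric is within a prescribed tolerance of the maximum. Their analysis treats best responses and payoffs as exact, on the understanding that reinforcement learning and simulation supply both if run for long enough.

A natural improvement would be a finite-sample version of this guarantee. With two agents and two actions, a game on $d$ states has only $O(d^2)$ parameters, so one may hope for polynomially many samples. Some nondegeneracy is clearly needed, since no finite budget resolves an arbitrarily close tie. We therefore perturb all rewards at random, as in smoothed analysis [10]. We show that this suffices for pure Nash equilibria (PNEs) and fails for sink equilibria, whatever the algorithm.

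*Literature review:* Approximate equilibria survive small estimation errors [3]. They can be learned in tabular stochastic games [4], [5], although the cost can be exponential in the number of agents [6]. Exact solution concepts are more fragile. The welfare of the best equilibrium is not a Lipschitz function of the payoffs [7], and approximate response graphs are used in place of exact ones in [8]. The closest work is that of Rowland *et al.* [9], who recover the response graph of $\alpha$-rank, and hence its sink components, at a cost proportional to the inverse square of the smallest payoff gap. Such bounds leave open how small the gaps of a perturbed stochastic game are, and whether a learner needs to resolve them.

Random rewards create an inverse-polynomial gap at the solution of a Markov decision process [11] and of a turn-based zero-sum game [12]. Those problems have a unique optimal value function, whereas a general-sum game may have exponentially many equilibria. Our treatment of this case is a variant of the isolation and gap lemmas of [13], [14].

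On the negative side, sink equilibria of succinct games are PSPACE-hard to recognize [16], [17], and policy iteration has superpolynomial smoothed running time [15]. We borrow from these works the idea of running a machine on improvement steps. They bound computation in a known game, while we bound information and allow unlimited computation. We also use two ideas from other areas: redundant digit expansions tolerate imperfect components [18], and close pairs of random sums can be counted by their first differing digit [19].

*Contributions:* All results concern smoothed games observed through noisy samples. The lower bounds use two agents with two actions each, and hold for both metrics of [1] and every memory length.

1. For each fixed discount factor and $\sigma\le 1/(Cd^2)$, we construct a game with a unique sink equilibrium in which finding any of its members takes $\Omega(4^d/(\sigma\rho)^2)$ samples. Here $C$ is a constant and the failure probability $\rho$ is bounded below $1/2$. In a variant, estimating the metric to constant accuracy takes $\Omega(4^{(1-\varepsilon)d}/(\sigma\rho)^2)$ samples (Theorem 14). An upper bound matches the first bound up to a factor $\mathrm{poly}(d)\log(1/\rho)$ (Theorem 6).
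2. Long cycles are not needed. For discount factors above $1/2$, any $\alpha<2$, and small constant noise and tolerance, seeking can take $\Omega(\alpha^{2d})$ samples although all sink equilibria are 4-cycles (Theorem 10). This persists if the rewards are known and one transition probability is random and unknown (Corollary 11).
3. The size four is optimal. Smaller sink equilibria are PNEs, and an exact, nearly best PNE can be learned from polynomially many samples (Theorem 6).

*Paper organization:* Section II fixes the model. Section III proves the upper bounds. Section IV builds games whose best responses evaluate a circuit, and Section V derives the lower bounds from them. Section VI concludes.

*Notation:* We write $[k]=\{1,\dots,k\}$, $\mathbf 1[\cdot]$ for an indicator, and $\oplus$ for addition modulo two. In Sections IV and V, the constants in $O(\cdot)$ depend only on the discount factor.

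## II. Preliminaries

### A. Stochastic Games and Meta Games

A game has $n$ agents, a set $\mathcal X$ of $d$ states, joint actions $\mathcal A=\prod_i\mathcal A^i$, a transition kernel $P$, mean rewards $R^i(x,a)\in[0,1]$ and a discount factor $\beta\in(0,1)$. Put $J_{\max}=1/(1-\beta)$. A policy of agent $i$ is a map $s^i:\mathcal X\to\mathcal A^i$. The sets of own, opposing and joint policies are $\mathcal S^i$, $\mathcal S^{-i}$ and $\mathcal S$.

Let $V_s^i(x)$ be the expected discounted reward of agent $i$ from state $x$ under $s$. Following [1], the payoffs and the performance are
$$
J^i(s)=\frac1d\sum_{x}V^i_s(x),\qquad W(s)=\sum_i w^iJ^i(s),
$$
where the weights $w^i\ge0$ sum to one and are otherwise arbitrary.

For $b\in\mathcal A^i\setminus\{s^i(x)\}$ and $a=(b,s^{-i}(x))$, define the *slack*
$$
\Delta^i_s(x,b)=V_s^i(x)-R^i(x,a)-\beta\sum_yP(y\mid x,a)V^i_s(y).
$$
Let $\Delta^i(s)$ be the least slack of agent $i$. A discounted Markov decision process has a policy that is optimal at all states, and such policies are characterized by the Bellman equation [20]. Hence $s^i$ maximizes $J^i(\cdot,s^{-i})$ if and only if $\Delta^i(s)\ge0$. It is the only maximizer if $\Delta^i(s)>0$.

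### B. Sink Equilibria and Metrics

The *strict best response graph* has node set $\mathcal S$. Its edges are the moves of one agent to a best response that strictly increases that agent's payoff.

**Definition 1** (Sink equilibrium and metrics [1], [2]). A sink equilibrium is a strongly connected component $Q$ with no outgoing edge. The cycle-based metric $M_c(Q)$ is the least average of $W$ over a directed cycle in $Q$. The memory-based metric $M_m(Q)$ is the least average of $W$ over a walk with $m$ nodes in $Q$. If $Q=\{s\}$, so that $s$ is a PNE, both equal $W(s)$. A policy inherits the metric of its sink equilibrium, and has metric zero if it lies in none.

Throughout, $M$ denotes any one of these metrics and $M^*=\max_sM(s)$. If $Q$ is a single directed cycle, averaging over the starting node gives
$$
\min_{s\in Q}W(s)\le M(Q)\le\frac1{|Q|}\sum_{s\in Q}W(s).\tag{1}
$$
On a cycle, no agent moves twice in succession, and every agent that moves does so at least twice. Thus a sink equilibrium is either a PNE or has at least four members.

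### C. Smoothed Games and Learners

**Definition 2** (Smoothed game). Let $(\bar R,\bar P)$ be a nominal game with rewards in $[\sigma,1-\sigma]$. Fix any kernel $P$ with $|P-\bar P|\le\sigma\bar P$ entrywise, for example $P=\bar P$. The $\sigma$-smoothed game has kernel $P$ and independent mean rewards $R^i(x,a)$, each uniform on the interval of radius $\sigma$ around $\bar R^i(x,a)$.

Our results hold for every such choice of $P$.

**Definition 3** (Learner). A sample at $(x,a)$ consists of a next state drawn from $P(\cdot\mid x,a)$ and Bernoulli rewards with means $R^i(x,a)$, all independent. A learner with budget $T\ge1$ is a randomized procedure that takes at most $T$ adaptively chosen samples. It *seeks with tolerance $\delta$* if it outputs $s$ with $M(s)\ge M^*-\delta$. It *evaluates with tolerance $\delta$* if it outputs a number within $\delta$ of $M^*$.

Probabilities are over the smoothing, the samples and the learner. In the lower bounds, the learner is also given $\bar R$ and $P$. An episode of $\ell$ steps can be simulated with $\ell$ samples. Hence the lower bounds apply to every implementation of the perturbed SBRD that learns the game by playing it.

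## III. Upper Bounds

We first show that, with high probability, the equilibria in a prescribed family are not all nearly tied. Put $\Lambda=nd|\mathcal A|(1+\ln|\mathcal S|)$, and note that $\ln|\mathcal S|=d\ln|\mathcal A|$.

**Lemma 4** (Existence of slack). Fix a nonempty $I\subseteq[n]$, a set $\mathcal S_0\subseteq\mathcal S$, a number $t$ and $\eta>0$. In a $\sigma$-smoothed game, let
$$
\mathcal F=\{s\in\mathcal S_0: W(s)\ge t,\ \Delta^i(s)\ge0\text{ for all }i\in I\}.
$$
The probability that $\mathcal F$ is nonempty and every $s\in\mathcal F$ has $\min_{i\in I}\Delta^i(s)\le\eta$ is at most $\Lambda\eta/\sigma$.

*Proof.* Fix an entry $e=(i,x,a)$ with $i\in I$, and condition on all rewards except $\theta=R^i(x,a)$. Consider the policies $s\in\mathcal S_0$ with $s^{-i}(x)=a^{-i}$ and $s^i(x)\ne a^i$. Such a policy never collects the reward $\theta$, so its values and performance do not depend on $\theta$. Only one of its slacks does, and that slack has the form $c_s-\theta$.

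List those of these policies that meet all the other conditions defining $\mathcal F$ as $s_1,s_2,\dots$, with $c_{s_1}\ge c_{s_2}\ge\cdots$. If $c_{s_j}\ge\theta$, then $s_1,\dots,s_j$ all lie in $\mathcal F$, so $|\mathcal F|\ge j$. Let $Z_e$ count the indices $j$ with $0\le c_{s_j}-\theta\le\eta$. Then
$$
\mathbb E\,\frac{Z_e}{\max\{|\mathcal F|,1\}}\le\sum_{j=1}^{|\mathcal S|}\frac1j\cdot\frac{\eta}{2\sigma}\le(1+\ln|\mathcal S|)\frac\eta{2\sigma}.
$$
On the event in the lemma, $\sum_eZ_e\ge|\mathcal F|\ge1$. Sum over the at most $nd|\mathcal A|$ entries and apply Markov's inequality. ∎

The next estimate is standard.

**Lemma 5** (Empirical game). Let $\kappa>0$ and $\rho\in(0,1)$. Form an empirical game from
$$
\ell\ge\frac{2}{(1-\beta)^4\kappa^2}\ln\frac{2d|\mathcal A|(2n+2^d)}{\rho}
$$
samples at each $(x,a)$. With probability at least $1-\rho/2$, all its values and performances are within $\kappa$ of the true ones, and all its slacks are within $2\kappa$.

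*Proof.* Apply Hoeffding's inequality to each reward and to each subset of next states. With the stated probability, all reward errors and all $\ell_1$ errors of transition rows are at most $(1-\beta)^2\kappa$. A Bellman backup of a vector in $[0,J_{\max}]^d$ then changes by at most $(1-\beta)\kappa$. By contraction, each value changes by at most $\kappa$. Each action value changes by at most $(1-\beta)\kappa+\beta\kappa=\kappa$. ∎

**Theorem 6** (Upper bounds). Let $\delta,\rho\in(0,1)$ and $K=\sum_i|\mathcal S^{-i}|$. There is a factor $\Pi=\mathrm{poly}(n,d,|\mathcal A|,J_{\max})\ln(2/\rho)$ such that, in every $\sigma$-smoothed game, each of the following holds with probability at least $1-\rho$:

(i) a learner with budget $\Pi/(\sigma\rho\delta)^2$ decides whether a PNE exists and, if so, outputs an exact PNE whose performance is within $\delta$ of the best PNE;

(ii) a learner with budget $\Pi\,(K^2/(\sigma\rho)^2+1/\delta^2)$ recovers the strict best response graph exactly, and seeks and evaluates with tolerance $\delta$.

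*Proof.* Regarding (i), put $G=1+2J_{\max}/\delta$ and $\kappa=\min\{\delta/4,\ \sigma\rho/(8G\Lambda)\}$, and form the empirical game of Lemma 5. Among the policies whose empirical slacks all exceed $2\kappa$, output one of largest empirical performance. If there is none, report that no PNE exists. On the event of Lemma 5, every candidate is a true PNE.

Apply Lemma 4 with $I=[n]$, $\mathcal S_0=\mathcal S$ and $\eta=4\kappa$ to every multiple $t$ of $\delta/2$ in $[0,J_{\max}]$. The total failure probability is at most $\rho/2$. Otherwise, if the best PNE has performance $W^*$, some PNE of performance at least $W^*-\delta/2$ has all slacks above $4\kappa$. It is a candidate, so the output has performance at least $W^*-\delta/2-2\kappa\ge W^*-\delta$.

Regarding (ii), put $\kappa=\min\{\delta/2,\ \sigma\rho/(4K\Lambda)\}$. For each $i$ and $s^{-i}$, apply Lemma 4 with $I=\{i\}$, $\mathcal S_0=\mathcal S^i\times\{s^{-i}\}$, $t=0$ and $\eta=2\kappa$. Except with probability $\rho/2$, every $s^{-i}$ has a best response with least slack above $2\kappa$. On the event of Lemma 5, it is the unique best response in both the true and the empirical game. The two graphs then coincide, and their metrics differ by at most $\delta/2$. ∎

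In particular, the learner in (i) seeks with tolerance $\delta$ whenever it succeeds and all sink equilibria are PNEs. Lemma 4 relies on the fact that a PNE bounds each unused reward from one side only. A cycle can use both actions at a state and so bound a reward from both sides. The lower bounds exploit this difference.

## IV. Circuit Games

From now on there are two agents with actions in $\{0,1\}$. We write $a$ for an action or policy of agent 1, and $b$ for one of agent 2. Renaming the agents if necessary, assume $w^1\ge1/2$. Put
$$
\omega=(1-\beta)/100.
$$
In the games below, agent 1 evaluates threshold gates. Agent 2 copies agent 1, except at a few states where it compares two values.

### A. Construction

**Definition 7** (Circuit). The states of a circuit with bound $D\ge1$ are divided into *comparators* and *cells*. One cell $\bot$ is terminal, and some states other than $\bot$ are *marked*. Each state $x$ has the following data.

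1. A *rule*
$$
F_x(b)=\mathbf 1\Big[\sum_yh_{x,b_x}(y)\,b_y>t_{x,b_x}\Big],
$$
whose weights and threshold may depend on the local bit $b_x$. The weights are integers supported on marked states. Their absolute sum is at most $D$, of which at most one lies on comparators. The thresholds lie in $\mathbb Z+\frac12$ and have absolute value at most $D$. A rule with zero weights is *local*. Every function of $b_x$ alone is a local rule.
2. A *link* $\pi_x$, which is a sub-probability vector on $\mathcal X\setminus\{\bot\}$. At a comparator its mass is at most $\omega$. At a cell it may be nonzero only if the cell is unmarked and has a local rule.
3. A *stake* $\nu_x\in[0,1/8]$.

Unspecified links and stakes are zero, and unspecified rules are the local rule $0$. The comparators and $\bot$ always have this rule, and $\bot$ has no link or stake.

For $0<\lambda\le\omega/D^2$, the nominal game of the circuit has rewards
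$$
\bar R^1(x,a,b)=\tfrac12+\tfrac14\,b\,\mathbf 1[x\text{ is marked}]-\tfrac14\beta\lambda\,t_{x,b}\,a,
$$
$$
\bar R^2(x,a,b)=\begin{cases}\frac12+\nu_xa-\frac14\mathbf 1[a\ne b]&\text{at a cell},\\[2pt] \frac12+\nu_x(1-b)&\text{at a comparator}.\end{cases}
$$
Its transitions to $y\ne\bot$ are
$$
\bar P(y\mid x,a,b)=\begin{cases}\pi_x(y)+\lambda\max\{(2a-1)h_{x,b}(y),\,0\}&\text{at a cell},\\ b\,\pi_x(y)&\text{at a comparator}.\end{cases}
$$
The remaining probability goes to $\bot$, which is therefore absorbing. We require that no comparator be reachable from a comparator in one or more steps. We also require that some cell have the rule $1-b_x$.

A *display* is an unmarked cell with rule $0$ and no stake, whose link has mass $1/2$ on a designated marked cell $z$ with $\nu_z=0$. Displays make the bit at $z$ visible in the performance.

### B. Best Responses and Sink Equilibria

We work with the relative values $U^i_s(x)=V^i_s(x)-V^i_s(\bot)$. They satisfy $|U_s^i|\le J_{\max}$ and
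$$
U^i_s(x)=R^i(x,s(x))-R^i(\bot,s(\bot))+\beta\sum_{y\ne\bot}P(y\mid x,s(x))\,U^i_s(y).\tag{2}
$$
For a comparator $c$ and a policy $a$, define
$$
\theta_c=R^2(c,0,0),\qquad g_c(a)=R^2(c,0,1)+\beta\sum_{y\ne\bot}P(y\mid c,0,1)\,U^2_{(a,a)}(y).
$$
Finally, put $W_\bot=J_{\max}\sum_iw^iR^i(\bot,0,0)$.

**Lemma 8** (Dynamics of a circuit game). If $0<\sigma\le\beta\omega\lambda$, the $\sigma$-smoothed game almost surely has the following properties:

(i) best responses are unique, agent 1 answers $b$ with $F(b)$, and agent 2 copies agent 1 at every cell;

(ii) the sink equilibria correspond bijectively to the periodic orbits of the *round map* $b\mapsto b'$, where
$$
b'_x=F_x(b)\ \text{ at cells},\qquad b'_c=\mathbf 1[\theta_c<g_c(F(b))]\ \text{ at comparators},
$$
and an orbit of period $\ell$ gives a directed cycle on the $2\ell$ policies $(F(b),b)$ and $(F(b),b')$;

(iii) if there are $q$ displays, then every $s=(a,b)$ in a sink equilibrium satisfies
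$$
W(s)=W_\bot+\frac1d\sum_{x\text{ not a display}}\sum_iw^iU^i_s(x)+\frac{\beta q}{8d}\Big(w^1b_z-w^2\mathbf 1[a_z\ne b_z]\Big)+O(\lambda D).\tag{3}
$$

*Proof.* Regarding (i), fix any joint policy and a marked state $y$. For agent 1, the reward difference in (2) is within $\lambda D/2+2\sigma\le\lambda D$ of $b_y/4$. The probability of not moving to $\bot$ is at most $2\lambda D$ at a marked cell and $2\omega$ at a comparator. Hence
$$
|U^1(y)-b_y/4|\le\begin{cases}3\lambda DJ_{\max}&\text{at a marked cell},\\3\omega J_{\max}&\text{at a marked comparator}.\end{cases}\tag{4}
$$
Consider the advantage of action 1 over action 0 for agent 1 at $x$, with continuation values $U^1$. With nominal one-step rewards and transitions, it equals
$$
\beta\lambda\Big(\sum_yh_{x,b_x}(y)U^1(y)-\tfrac14t_{x,b_x}\Big).
$$
By (4), this is within $\beta\lambda(3\lambda D^2+3\omega)J_{\max}\le0.06\beta\lambda$ of
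$$
\tfrac14\beta\lambda\Big(\sum_yh_{x,b_x}(y)b_y-t_{x,b_x}\Big),
$$
whose absolute value is at least $0.125\beta\lambda$. Passing to the true one-step rewards and transitions changes an advantage by at most $4\sigma J_{\max}\le0.04\beta\lambda$. Thus the action $F_x(b)$ is strictly preferred. Applying this to an optimal policy shows that $F(b)$ is the unique best response.

At a cell, copying gains agent 2 a nominal reward of $1/4$. The change of transitions and the smoothing together are worth at most $2\lambda DJ_{\max}+4\sigma J_{\max}<1/4$. So agent 2 copies.

Only cells can be reached from a comparator $c$. Hence the advantage of $b_c=1$ has the form $g-R^2(c,a_c,0)$, where $g$ does not depend on that reward. It is almost surely nonzero. When $a_c=0$, it equals $g_c(a)-\theta_c$.

Regarding (ii), the cell with rule $1-b_x$ excludes PNEs. After any edge, the agent who moved cannot move again, and the other agent has exactly one move. Thus no edge leaves a directed cycle, and the sink equilibria are exactly the directed cycles. Since $F_c=0$, two consecutive moves apply the round map. The listed policies are distinct, because a policy of both types would be a PNE.

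Regarding (iii), both agents play $0$ at $\bot$ and at the displays in any sink equilibrium. By (2) and (4),
$$
U^1_s(z)=\tfrac14b_z+O(\lambda D),\qquad U^2_s(z)=-\tfrac14\mathbf 1[a_z\ne b_z]+O(\lambda D).
$$
A display has relative value $\frac\beta2U^i_s(z)+O(\sigma)$. Averaging over the states gives (3). ∎

## V. Lower Bounds for Policy Evaluation and Seeking

### A. Sink Equilibria with Four Policies

The first game stores a word of $k$ bits that never changes. A sink equilibrium scores well only if its word encodes a particular reward to exponential precision.

Fix $\beta\in(1/2,1)$ and $\alpha\in(1,2)$. Choose $1/2<\gamma<\gamma'<\beta$ and $\varepsilon\in(0,1)$ with $(\gamma')^{1-\varepsilon}\le1/\alpha$. Put $q=\lceil\varepsilon d\rceil$ and $k=d-q-6$.

The states are $\bot$, a comparator $c$, cells $1,\dots,k$, a cell $o=k+1$, cells $u,v,z$, and $q$ displays. The states $c,o,u,v,z$ are marked. The rules, with $D=2$, are
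$$
F_j=b_j\quad(j\in[k]),\qquad F_o=1-b_o,
$$
$$
F_u=\mathbf 1[b_c-b_o>-\tfrac12],\qquad F_v=\mathbf 1[b_o-b_c>-\tfrac12],\qquad F_z=\mathbf 1[b_u+b_v>\tfrac32].
$$
The links are $\pi_c(1)=\omega$ and $\pi_j(j+1)=\gamma/\beta$ for $j\in[k]$. For a constant $\nu\le\omega/4$, take $\lambda=\nu$ and the stakes
$$
\nu_j=\nu\quad(j\in[k]),\qquad\nu_o=3\nu,\qquad\nu_c=\beta\omega\nu.
$$

To describe the comparator, define for $j\in[k]$ and $i\in\{0,1\}$
$$
\phi_{j,i}(\xi)=R^2(j,i,i)-R^2(\bot,0,0)+\beta P(j+1\mid j,i,i)\,\xi,
$$
$$
U_i=R^2(o,i,i)-R^2(\bot,0,0),\qquad\zeta=\frac{\theta_c-R^2(c,0,1)}{\beta P(1\mid c,0,1)}.
$$
For a word $\mathbf y\in\{0,1\}^k$, let $\Phi_{\mathbf y}=\phi_{1,y_1}\circ\cdots\circ\phi_{k,y_k}$, an increasing affine map. Call $\mathbf y$ *tuned* if
$$
\Phi_{\mathbf y}(U_0)<\zeta<\Phi_{\mathbf y}(U_1).\tag{5}
$$

**Lemma 9** (Tuned words). Let $\delta=\beta\varepsilon/64$. There are $\nu,\sigma_0>0$, independent of $d$, such that for all large $d$ and all $\sigma\in(0,\sigma_0]$, almost surely:

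(i) there is exactly one sink equilibrium $Q_{\mathbf y}$ for each word $\mathbf y=(b_1,\dots,b_k)$, and it is a 4-cycle;

(ii) a tuned word exists, and each interval in (5) has length at most $(\gamma')^k$;

(iii) every policy with $M(s)\ge M^*-\delta$ lies in $Q_{\mathbf y}$ for a tuned word $\mathbf y$.

*Proof.* Take $\sigma_0\le\beta\omega\nu$ with $\gamma(1+\sigma_0)\le\gamma'$, so that Lemma 8 applies.

Regarding (i), the round map preserves $\mathbf y$ and flips $b_o$. By (2), after each round
$$
b_c=\mathbf 1[\zeta<\Phi_{\mathbf y}(U_{b_o})].\tag{6}
$$
The remaining bits are constants or delayed functions of $b_c$ and $b_o$. Each word therefore has exactly one periodic orbit, and its period is two.

Regarding (ii), let $\mathcal I=[(2\gamma-1)\nu,\,2\nu]$. With nominal parameters, $\phi_{j,i}(\xi)=\nu i+\gamma\xi$, and the two images of $\mathcal I$ are
$$
[\gamma(2\gamma-1)\nu,\ 2\gamma\nu]\quad\text{and}\quad[\nu+\gamma(2\gamma-1)\nu,\ (1+2\gamma)\nu].
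$$
Since $1/2<\gamma<1$, their interiors cover $\mathcal I$. Nominally we also have $U_0=0$, $U_1=3\nu$ and $\zeta=\nu$.

Smoothing moves each of these endpoints and numbers by $O(\sigma)$, uniformly in $j$. If $\sigma_0$ is small enough in terms of $\beta,\gamma,\nu$, then
$$
\mathcal I\subseteq\phi_{j,0}(\mathcal I)\cup\phi_{j,1}(\mathcal I)\ \text{ for all }j,\qquad\zeta\in\mathcal I\subset(U_0,U_1).
$$
Choosing $y_1,\dots,y_k$ in turn gives $\zeta=\Phi_{\mathbf y}(\xi)$ for some $\xi\in\mathcal I$, and this word is tuned. For every word, $\Phi_{\mathbf y}$ has slope at most $(\gamma')^k$, and $U_1-U_0\le1$.

Regarding (iii), in a sink equilibrium $a_j=b_j$ for $j\in[k]$. Thus (2) gives $|U^i_s(j)|\le O(\nu)+\beta|U^i_s(j+1)|$, and hence $\sum_{j\le k}|U_s^i(j)|=O(\nu k+1)$. By (3),
$$
W(s)=W_\bot+\frac{\beta q}{8d}\Big(w^1b_z-w^2\mathbf 1[a_z\ne b_z]\Big)+O(\nu+1/d).
$$
If $\mathbf y$ is tuned, then (6) gives $b_c=b_o$, so $a_z=b_z=1$ throughout $Q_{\mathbf y}$. Otherwise $b_c$ is constant, and $b_z=1$ in exactly two of the four policies.

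By (1) and $w^1\ge1/2$, a tuned sink equilibrium exceeds every untuned one in metric by at least $\beta\varepsilon/32-O(\nu+1/d)$. Since $W_\bot\ge0$, it exceeds zero by at least as much. This quantity is larger than $\delta$ for small $\nu$ and large $d$. We fix $\nu$ in this way first, and then $\sigma_0$. ∎

**Theorem 10** (Four policies suffice). For every $\beta\in(1/2,1)$ and $\alpha\in(1,2)$ there are $\sigma_0,\delta,C>0$ with the following property. For all large $d$ there is a nominal game with two agents, two actions each and $d$ states such that, for every $\sigma\in(0,\sigma_0]$:

(i) almost surely, every sink equilibrium of the $\sigma$-smoothed game is a 4-cycle;

(ii) every learner with budget $T$ seeks with tolerance $\delta$ with probability at most $C\sqrt T\,\alpha^{-d}/\sigma$.

*Proof.* Use the game above. Part (i) is Lemma 9(i).

Regarding (ii), condition on all rewards except $\theta=\theta_c$ and reveal them. By Lemma 9, a successful output contains a tuned word. Each word is tuned only when $\theta$ lies in a known interval of length at most $(\gamma')^k$.

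Give the learner $T$ independent Bernoulli$(\theta)$ bits in advance. It can simulate all other observations, and we may fix its internal randomness. Its word is then a function of the $T$ bits. Since $\theta$ has density $1/(2\sigma)$, summing over bit strings bounds the success probability by
$$
\frac{(\gamma')^k}{2\sigma}\sum_{j=0}^T\binom Tj\max_{\theta\in[0,1]}\theta^j(1-\theta)^{T-j}.\tag{7}
$$
This is Shtarkov's sum [21]. By Stirling's formula, each term with $0<j<T$ is at most $\sqrt{T/(j(T-j))}$, so the sum is at most $2+\pi\sqrt T$. Finally, $k\ge(1-\varepsilon)d-7$ gives $(\gamma')^k\le2^7\alpha^{-d}$. ∎

Noisy reward observations are not essential to this bound.

**Corollary 11** (Known rewards). Theorem 10 remains true, with a larger $C$, in the following setting. The probability $p=P(1\mid c,0,1)$ is uniform on $[\omega(1-\sigma),\omega(1+\sigma)]$, independently of the rewards, with the remainder going to $\bot$. The learner knows all mean rewards and all other transition rows.

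*Proof.* Each resulting kernel satisfies Definition 2, so Lemma 9 applies. We have $p=(\theta_c-R^2(c,0,1))/(\beta\zeta)$ with $\zeta\ge(2\gamma-1)\nu$. Thus $p$ is a Lipschitz function of $\zeta$, with a constant independent of $d$ and $\sigma$. Each word is therefore tuned only for $p$ in an interval of length at most a constant times $(\gamma')^k$. The unknown transition yields Bernoulli$(p)$ observations, and $p$ has density $1/(2\omega\sigma)$. The argument for (7) applies. ∎

### B. A Tight Bound with a Unique Sink Equilibrium

The second game counts through all $2^k$ words. Agent 2's nominal value is the same for all of them, so the smoothing itself spreads them into $2^k$ distinct thresholds. The circuit records the parity of the number of thresholds above an unknown reward.

Let $\beta\in(0,1)$, $k,r\ge1$ and $q\ge0$. The states are $\bot$, counter cells $1,\dots,k$, comparators $c_l$ and cells $u_l,v_l$ for $l\in[r]$, cells $e,p,z$, and $q$ displays. Thus $d=k+q+3r+4$. All states except $\bot$ and the displays are marked, and all stakes are zero. The comparators have links
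$$
\pi_{c_l}(j)=\frac{\omega}{j(j+1)},\qquad j\in[k].
$$
With $\Sigma=b_1+\dots+b_k$, the rules are
$$
F_j=b_j\oplus\prod_{i<j}b_i,\qquad F_{u_l}=b_{c_l},
$$
$$
F_{v_l}=\mathbf 1\Big[\sum_{i=1}^rb_{u_i}>l-\tfrac12\Big],\qquad F_e=\mathbf 1\Big[\sum_{l=1}^r(-1)^{l+1}b_{v_l}>\tfrac12\Big],
$$
$$
(F_p,F_z)=\begin{cases}(b_p\oplus b_e,\ b_z)&\text{if }\Sigma<k,\\(0,\ b_p)&\text{if }\Sigma=k.\end{cases}
$$
These have the form required by Definition 7, with $D=2k+r$. Given $b_j$, the rule $F_j$ is a conjunction or its negation. The last two rules are the following threshold tests.

| Rule | Local bit $0$ | Local bit $1$ |
|---|---|---|
| $F_p$ | $kb_e-\Sigma>\frac12$ | $-kb_e-\Sigma>\frac12-k$ |
| $F_z$ | $b_p+\Sigma>k+\frac12$ | $b_p-\Sigma>\frac12-k$ |

Take $\lambda=\omega/D^2$ and $0<\sigma\le\beta\omega\lambda$. Identify the counter bits with $\tau=\sum_j2^{j-1}b_j\in\mathbb Z_{2^k}$.

Only counter cells and $\bot$ are reachable from a comparator. Hence, when $a_\bot=0$, the number $g_{c_l}(a)$ depends on $a$ only through its counter value. We write it as $g_l(\tau)$, and put $\theta_l=\theta_{c_l}$. With $\mathcal T=\mathbb Z_{2^k}\setminus\{-4\}$, define
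$$
\chi_l=\bigoplus_{\tau\in\mathcal T}\mathbf 1[\theta_l<g_l(\tau)],\qquad\chi=\chi_1\oplus\dots\oplus\chi_r.
$$

**Lemma 12** (Unique sink equilibrium). Almost surely the game has exactly one sink equilibrium. It is a directed cycle of length $2^{k+1}$, and all its members have $a_z=b_z=\chi$.

*Proof.* The round map increases $\tau$ by one. On a periodic orbit, $b_{c_l}=\mathbf 1[\theta_l<g_l(\tau)]$. The cells $u_l$, $v_l$ and $e$ compute the parity of these bits in three rounds, so
$$
b_e=\bigoplus_l\mathbf 1[\theta_l<g_l(\tau-3)].
$$
The bit $b_p$ is zero at $\tau=0$ and then accumulates $b_e$. At $\tau=2^k-1$ it has accumulated every residue except $-4$, and so equals $\chi$. This value is written to $z$ and kept there. Every bit is thus a fixed function of $\tau$, so the periodic orbit is unique and has period $2^k$. Apply Lemma 8(ii). ∎

**Lemma 13** (Unpredictable parity). Let $0<\mu<\beta\omega/64$ and $T\le4^k/(16\mu^2\sigma^2)$. Suppose that a learner with budget $T$ is given all mean rewards except $\theta_1,\dots,\theta_r$. It guesses $\chi$ incorrectly with probability at least
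$$
\psi_r(\mu)=\frac12\Big(1-\frac{64\mu}{\beta\omega}\Big)\big(1-e^{-r\mu/16}\big).
$$

*Proof.* Put $\eta=\mu\sigma2^{-k}$, so that $T\le1/(16\eta^2)$ and $\eta\le\sigma/4$. Let $\mathcal R_0$ denote the rewards at the counter cells and at $\bot$. Write
$$
g_l(\tau)=\theta'_l+G_l(\tau),\qquad\theta'_l=R^2(c_l,0,1),\qquad G_l(\tau)=\beta\sum_{j=1}^kP(j\mid c_l,0,1)\,U_\tau(j).
$$
Here $U_\tau$ is agent 2's relative value when both agents play $\tau$ on the counter and $0$ at $\bot$. It depends only on $\mathcal R_0$. All rewards that agent 2 collects there are within $\sigma$ of $1/2$. Hence $|U_\tau|\le2\sigma J_{\max}$, and
$$
|G_l(\tau)|\le4\omega\sigma J_{\max}\le\sigma/4.\tag{8}
$$

First, we show that many thresholds are well separated. Call $(l,\tau)\in[r]\times\mathcal T$ *isolated* if $|G_l(\tau)-G_l(\tau')|>2\eta$ for all $\tau'\ne\tau$.

Let $j$ be the lowest digit at which $\tau$ and $\tau'$ differ. The reward $R^2(j,1,1)$ is played under exactly one of these words. It enters the corresponding $G_l$ affinely, with coefficient at least $\beta P(j\mid c_l,0,1)\ge\beta\omega/(2j(j+1))$. It does not enter the other. Therefore
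$$
\Pr\big[|G_l(\tau)-G_l(\tau')|\le2\eta\big]\le\frac{4j(j+1)\eta}{\beta\omega\sigma}.
$$
There are $2^{k-j}$ such words $\tau'$, and $\sum_{j\ge1}j(j+1)2^{-j}=8$. Thus each pair fails to be isolated with probability at most $32\mu/(\beta\omega)$.

Let $N_l$ be the number of isolated pairs with first coordinate $l$. By Markov's inequality, with probability at least $1-64\mu/(\beta\omega)$,
$$
\sum_lN_l\ge r(2^k-1)/2\ge r2^k/4.\tag{9}
$$
Fix $\mathcal R_0$ for which (9) holds.

Next, we consider one comparator. Let $Y_l$ consist of $\theta'_l$ and $T$ independent Bernoulli$(\theta_l)$ bits. Let $E_l\le1/2$ be the least error probability in guessing $\chi_l$ from $Y_l$.

With probability $1/2$ we have $|\theta'_l-1/2|\le\sigma/2$. In that case, consider the intervals $(g_l(\tau)-\eta,\,g_l(\tau)+\eta)$ for the $N_l$ isolated pairs. They are disjoint, each contains exactly one threshold, and by (8) they lie in the range of $\theta_l$. If $\theta$ is in the left half of one of them, then $\chi_l$ takes different values at $\theta$ and at $\theta+\eta$.

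Both numbers lie in $[1/4,3/4]$, so the two Bernoulli laws have relative entropy at most $16\eta^2/3$. By Pinsker's inequality, the laws of the $T$ bits have total variation distance at most $\sqrt{8T\eta^2/3}<1/2$. The error probabilities of any guess at $\theta$ and at $\theta+\eta$ therefore sum to at least $1/2$. Integrating over the left halves gives
$$
E_l\ge\frac12\cdot N_l\cdot\frac{\eta}{2\sigma}\cdot\frac12=\frac{N_l\,\eta}{8\sigma}.\tag{10}
$$

Finally, we combine the comparators. The learner can be simulated from $Y_1,\dots,Y_r$ and the revealed rewards. Given $\mathcal R_0$, the pairs $(\chi_l,Y_l)$ are independent of one another and of the remaining rewards. The posterior mean of $(-1)^\chi$ is thus the product of the posterior means of the $(-1)^{\chi_l}$. The $l$-th factor has expected absolute value $1-2E_l$. By (9) and (10), the best guess errs with probability
$$
\frac12\Big(1-\prod_l(1-2E_l)\Big)\ge\frac12\big(1-e^{-2\sum_lE_l}\big)\ge\frac12\big(1-e^{-r\mu/16}\big).
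$$
Multiplying by the probability of (9) proves the lemma. ∎

**Theorem 14** (Tight lower bound). Fix $\beta\in(0,1)$, $\rho_0\in(0,1/2)$ and $\varepsilon\in[0,1)$. There is $C>0$ such that, for all large $d$, some nominal game with two agents, two actions each and $d$ states has the following properties. For all $0<\sigma\le1/(Cd^2)$, the $\sigma$-smoothed game almost surely has a unique sink equilibrium $Q$, and for all $\rho\in(0,\rho_0]$:

(i) every learner that outputs a member of $Q$ with probability at least $1-\rho$ has budget
$$
T\ge\frac{4^{(1-\varepsilon)d}}{C\sigma^2\rho^2},\tag{11}
$$
and the same holds for seeking with any tolerance below $J_{\max}/5$;

(ii) if $\varepsilon>0$, then (11) also holds for every learner that evaluates with tolerance $\beta\varepsilon/40$ with probability at least $1-\rho$.

*Proof.* Choose $\mu_0$ small and then $r$ large, so that $\psi_r(\mu_0)>\rho_0$. Both depend only on $\beta$ and $\rho_0$. Use the game above with $q=\lceil\varepsilon d\rceil$ and $k=d-q-3r-4$. Since $D\le2d$, the condition $\sigma\le\beta\omega\lambda$ holds once $C\ge4/(\beta\omega^2)$. Lemma 12 gives uniqueness.

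Put $\mu=\mu_0\rho/\rho_0$. In $\psi_r$, the factor $1-64\mu/(\beta\omega)$ is decreasing, and the factor $1-e^{-r\mu/16}$ is concave and vanishes at zero. Hence $\psi_r(\mu)\ge(\rho/\rho_0)\psi_r(\mu_0)>\rho$. By Lemma 13, guessing $\chi$ with error at most $\rho$ requires
$$
T>\frac{4^k\rho_0^2}{16\mu_0^2\sigma^2\rho^2},
$$
even when $\mathcal R_0$ is known. For large $C$ this implies (11). It remains to show that each task reveals $\chi$.

Regarding (i), every member of $Q$ has $b_z=\chi$. All mean rewards exceed $1/5$, so $M^*\ge J_{\max}/5$, while policies outside $Q$ have metric zero. Seeking with tolerance below $J_{\max}/5$ therefore produces a member of $Q$.

Regarding (ii), let
$$
W_0(s)=W_\bot+\frac1d\sum_{j=1}^k\sum_iw^iU^i_s(j).
$$
The cyclic sequence of values of $W_0$ along $Q$ is determined by $\mathcal R_0$, because the counter runs independently of the other states. By (3) and Lemma 12,
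$$
W(s)=W_0(s)+\frac{\beta qw^1}{8d}\chi+O\Big(\frac rd+\frac1D\Big)\qquad\text{for all }s\in Q.
$$
Each metric is a minimum of averages along the cycle. Thus
$$
M^*=M_0+\frac{\beta qw^1}{8d}\chi+O\Big(\frac rd+\frac1D\Big),
$$
where $M_0$ is the same metric computed from $W_0$, and is known from $\mathcal R_0$. The coefficient of $\chi$ is at least $\beta\varepsilon/16$, and the error term tends to zero. For large $d$, an estimate within $\beta\varepsilon/40$ determines $\chi$. ∎

With two agents and two actions, $K=2^{d+1}$. For constant tolerance, Theorem 6(ii) therefore matches Theorem 14(i) with $\varepsilon=0$, up to a factor $\mathrm{poly}(d)\ln(2/\rho)$. The games of Theorem 14 have bounded nonnegative payoffs and a single sink equilibrium. Hence they satisfy the payoff, uniqueness and metric-gap assumptions of [1].

## VI. Conclusion

The seeking guarantee of [1] has no polynomial-sample version, even after random perturbation of the rewards. For two agents with two actions, a fixed discount factor, small constant tolerance, $\sigma\le1/(Cd^2)$ and $\rho$ bounded below $1/2$, the optimal budget is $4^d/(\sigma\rho)^2$ up to a factor $\mathrm{poly}(d)\log(1/\rho)$. For discount factors above $1/2$, the exponential cost already appears with sink equilibria of four policies, whereas PNEs can be learned at polynomial sample cost.

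These results have three limits. The upper bounds count samples and ignore computation. The lower bounds concern the exact sink equilibria of the sampled game, and do not prevent a learner from returning those of a nearby game. They also leave zero transition probabilities at zero, as in [15]. Whether they survive a perturbation that makes every transition possible remains open.

## References

[1] R. Yan, X. Duan, Z. Shi, Y. Zhong, J. R. Marden, and F. Bullo. Policy evaluation and seeking for multi-agent reinforcement learning via best response. arXiv:2006.09585, 2020.

[2] M. Goemans, V. Mirrokni, and A. Vetta. Sink equilibria and convergence. In *FOCS*, 2005.

[3] E. Areyan Viqueira, C. Cousins, E. Upfal, and A. Greenwald. Learning equilibria of simulation-based games. arXiv:1905.13379, 2019.

[4] Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. In *ICML*, 2021.

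[5] A. Y. He and D. Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.

[6] Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

[7] C. Cousins, B. Mishra, E. Areyan Viqueira, and A. Greenwald. Learning properties in simulation-based games. In *AAMAS*, 2023.

[8] E. Areyan Viqueira, C. Cousins, Y. Mohammad, and A. Greenwald. Empirical mechanism design: Designing mechanisms from data. In *UAI*, 2019.

[9] M. Rowland, S. Omidshafiei, K. Tuyls, J. Pérolat, M. Valko, G. Piliouras, and R. Munos. Multiagent evaluation under incomplete information. In *NeurIPS*, 2019.

[10] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[11] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. In *NeurIPS*, 2020.

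[12] Q. Cui and L. F. Yang. Minimax sample complexity for turn-based stochastic game. arXiv:2011.14267, 2020.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[14] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[15] M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083, 2022.

[16] A. Fabrikant and C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In *SODA*, 2008.

[17] V. Mirrokni and A. Skopalik. On the complexity of Nash dynamics and sink equilibria. In *ACM EC*, 2009.

[18] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory*, 52(3), 2006.

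[19] Y. Peres and B. Solomyak. Absolute continuity of Bernoulli convolutions, a simple proof. *Mathematical Research Letters*, 3(2), 1996.

[20] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[21] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.
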